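# Near-optimal edge modifications for the control of positive networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, how far the addition, removal and re-weighting of edges can reduce the number of inputs needed to control a discrete-time linear network with $n$ nodes and non-negative weights. Each weight may be chosen in a prescribed interval. The modified network must be stable with steady state gain at most $\Gamma$, and its worst case control energy must not exceed a budget $E\ge 16n^2\Gamma^2$. We show that the least number of input nodes lies between $\tau/(25\log_2(n\Gamma)\ln E)$ and $4\tau$, where $\tau$ is the cost of the best directed chain through all the nodes. Both bounds are attained up to constant factors. The design behind the upper bound raises the weights on that chain and leaves all the others at their minimum. For networks containing a large regular subnetwork with non-negligible weights and few inputs, every choice of edge additions leaves either the energy or the gain exponentially large. Finding useful edge additions is NP-hard, whereas input placement under the same budgets can be efficiently approximated. A finite horizon version of the main result holds for consensus networks.

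**Keywords:** Complex networks, Network topology design, Control energy, Fragility, Positive systems.

## 1 Introduction

A large network can be controllable from a handful of nodes and still be impossible to steer in practice, because the input energy needed to reach some states grows exponentially with its size [8,16]. The number of inputs that matters in applications is therefore the number that keeps the energy within a reasonable budget, for instance one that is polynomial in the number of nodes.

A designer can act on this number by choosing the input nodes [16,18] or by changing the edges. For structural controllability [10] both options are well understood: a maximum matching gives the number of inputs [12], and the fewest edge additions can be computed efficiently [7]. For control energy, the available methods for modifying edges are local. Weights are tuned by numerical optimization in [2], and edges are ranked by the sensitivity of Gramian metrics in [6].

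Our starting point is the work of Lindmark and Altafini [11] on positive networks. They bound the increase in the trace of the Gramian produced by one added edge, and suggest adding edges greedily to reduce the control energy. They also compute the weight at which the feedback loops closed by the new edge destabilize the network. This raises a global question: how much controllability can edge modifications provide before the stability margin is used up?

An answer requires a lower bound on the energy that holds for every network the designer might produce. Known bounds depend on symmetry or the conditioning of the eigenvectors [13,16], on a spectral gap [5], or on restrictions on the topology and the diameter [4,15]. Directed edge additions need not preserve any of these. A tradeoff between controllability and fragility is studied in [14]. On the constructive side, networks with diagonal Gramians are characterized in [19], and the length of control chains is used as a heuristic in [1,8]. To our knowledge, no earlier result gives matching bounds for the best modification of a general positive network.

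In this paper we consider discrete-time networks whose non-negative weights can be chosen in arbitrary intervals. Robustness is imposed through a bound $\Gamma$ on the steady state gain, which equals the inverse of the smallest stability margin of [11] within a factor $n$. For every worst case energy budget $E\ge16n^2\Gamma^2$, Theorem 1 shows that the least achievable number of input nodes $m^*$ satisfies

$$\frac{\tau}{25\log_2(n\Gamma)\ln E}\le m^*\le 4\tau .$$

The quantity $\tau$ involves neither Gramians nor eigenvalues. It measures how much of the flow into the nodes cannot be placed on a single directed chain. In particular, $n-1$ added edges are as effective as any number of them, up to the two logarithms.

We then draw three consequences for unrestricted edge additions.

- For undirected networks with weighted degrees at most $1-1/\Gamma$ and no dominant edge, $\tau$ is of the order of the total edge weight plus $1+n/\Gamma$.
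- If the network contains a regular subnetwork on $N$ nodes, of degree at least two and weighted degree at least $\alpha$ spread evenly over its edges, then with $m<\alpha^2N/4$ inputs the energy times the squared gain is at least $e^{\alpha^2N/(4m)-1}$, whatever edges are added.
- Edge design is provably harder than input placement, as was suggested informally in [11].

The paper is organized as follows. Section 2 introduces the model. Section 3 proves the main result, and Section 4 adapts it to Laplacian dynamics. Section 5 contains the applications.

## 2 Preliminaries

### 2.1 Notation

Inequalities $\le$ between vectors or matrices are element-wise, and $\preceq$ is the semidefinite order. The canonical basis vectors are $e_i$, and $\mathbf 1$ is the vector of ones. We write $|x|$ for the Euclidean norm and $[x]_+=\max\{x,0\}$. The spectral, Frobenius and maximum row sum norms are $\|M\|$, $\|M\|_F$ and $\|M\|_\infty$.

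The nodes are $1,\dots,n$, with $n\ge2$. The edge $(j,i)$ goes from $j$ to $i$ and has weight $A_{ij}$. The weight $w(Z)$ of a directed cycle $Z$ is the product of its edge weights. A self-loop is a cycle of length one.

A *chain* $\mathcal C$ is an ordering $i_1,\dots,i_n$ of all the nodes. Its edges are the pairs $(i_{k-1},i_k)$, whether or not they are present in the network.

### 2.2 Network model

The dynamics is

$$x(t+1)=Ax(t)+Bu(t),\qquad A\ge0,$$

with no sign constraint on $u$. For a set $\mathcal K$ of input nodes, $B=B_{\mathcal K}$ has the columns $e_k$, $k\in\mathcal K$. All our lower bounds hold more generally for any $B$ whose $m$ columns have norm at most one.

The network is *stable* if its spectral radius is less than one. In that case $R=(I-A)^{-1}=\sum_{t\ge0}A^t\ge I$. Conversely, if $v>0$ and $Av+\mathbf 1\le v$, then $A$ is stable and $R\mathbf 1\le v$ [9].

**Definition 1.** Let $v>0$ satisfy $Av\le v$. The *share* of the edge $(j,i)$ is $P_{ij}=A_{ij}v_j/v_i$. The *deficit* of a chain $\mathcal C$ is

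$$\kappa=n-\sum_{(j,i)\in\mathcal C}P_{ij}.$$

The rows of $P$ sum to at most one, hence $\kappa\ge1$.

### 2.3 Control energy and stability margin

Let $W_T=\sum_{t=0}^{T-1}A^tBB^\top(A^\top)^t$. The least energy $\sum_t|u(t)|^2$ that suffices to reach any unit vector from the origin in $T$ steps is $\mathcal E_T(A,B)=1/\lambda_{\min}(W_T)$. For stable $A$ we put $W=W_\infty$ and $\mathcal E=\mathcal E_\infty\le\mathcal E_T$. Recall that $W=AWA^\top+BB^\top$.

The *gain* of a stable network is $\gamma(A)=\|R\|_\infty$. By [11, Theorem 1], the weight $A_{ij}$ can be increased by any amount below $1/R_{ji}$ without losing stability, and by no more. If $r$ is the smallest of these margins, self-loops included, then

$$1/r\le\gamma(A)\le n/r .$$

## 3 Edge modifications in networks with stable dynamics

The designer may choose any real matrix $\bar A$ with

$$0\le A^-\le\bar A\le A^+, \tag{1}$$

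where entries of $A^+$ may be infinite. Unrestricted additions to a network $A$ correspond to $A^-=A$, $A^+=\infty$. Removals and weight reductions correspond to $A^-=0$, $A^+=A$. An edge is frozen by taking $A^-_{ij}=A^+_{ij}$.

We assume that $A^-$ is stable, and fix budgets $\Gamma\ge\gamma(A^-)$ and

$$E\ge16n^2\Gamma^2. \tag{2}$$

Let $m^*$ be the least $|\mathcal K|$ for which some stable $\bar A$ satisfying (1) has $\gamma(\bar A)\le\Gamma$ and $\mathcal E(\bar A,B_{\mathcal K})\le E$.

**Definition 2.** A vector $v>0$ is *admissible* if $A^-v+\mathbf 1\le v\le\Gamma\mathbf 1$. Given an admissible $v$ and a chain, the first node has cost $1$, and a node $i$ with predecessor $j$ has cost

$$c_i=\max\Big\{\frac{1+\sum_{k\ne j}A^-_{ik}v_k}{v_i},\ \ 1-A^+_{ij}\frac{v_j}{v_i}\Big\}. \tag{3}$$

The *chain cost* $\tau$ is the minimum of the total cost over all chains and all admissible $v$.

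The admissible vectors form a non-empty compact set, so the minimum exists.

### 3.1 Control along a chain

**Proposition 1.** *Let $A\ge0$, $Av\le v$ and $\mathbf 1\le v\le\Gamma\mathbf 1$, and let a chain have deficit $\kappa$. There is a set $\mathcal K$ of at most $4\kappa$ nodes with $\mathcal E_n(A,B_{\mathcal K})\le16n^2\Gamma^2$. If $\kappa\le5/4$, one node suffices.*

**Proof.** Call $1-P_{ij}$ the loss of the chain edge $(j,i)$. The losses sum to $\kappa-1$. Follow the chain, and cut an edge whenever keeping it would bring the loss of the current segment above $1/4$. A cut edge and the segment preceding it have total loss above $1/4$. Hence there are at most $1+4(\kappa-1)$ segments, and only one if $\kappa\le5/4$. Let $\mathcal K$ consist of their first nodes.

Put $z_i=x_i/v_i$ and choose $u_d(t)=v_d\big(r_d(t)-(Pz(t))_d\big)$ for $d\in\mathcal K$. Then

$$z(t+1)=P_0z(t)+B_{\mathcal K}r(t),$$

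where $P_0$ is $P$ with the rows in $\mathcal K$ set to zero. Since $B_{\mathcal K}\mathbf 1\le\mathbf 1-P_0\mathbf 1$, telescoping gives

$$\sum_{t=0}^{n-1}P_0^tB_{\mathcal K}\mathbf 1\le\mathbf 1. \tag{4}$$

Suppose that node $j$ lies $t_j$ steps after the first node $d_j$ of its segment. Let $\Phi\ge0$ be the matrix whose $j$-th column is $P_0^{t_j}e_{d_j}$. The pairs $(d_j,t_j)$ are distinct, so by (4) the rows of $\Phi$ sum to at most one. The entry $\Phi_{jj}$ is at least the product of the shares from $d_j$ to $j$, which is at least $3/4$. Thus $\|I-\Phi\|_\infty\le1/2$ and $\|\Phi^{-1}\|_\infty\le2$.

A unit target $x_f$ corresponds to a vector $z_f$ with $\|z_f\|_\infty\le1$. Set $r_{d_j}(n-1-t_j)=(\Phi^{-1}z_f)_j$ for every $j$, and set all other values of $r$ to zero. Then $z(n)=z_f$. By induction $\|z(t)\|_\infty\le2$, so $|u_d(t)|\le4\Gamma$. There are at most $n^2$ scalar input values, which gives the energy bound. ∎

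### 3.2 A lower bound on the number of inputs

We now prove the converse: a positive network that can be controlled within the budgets by few inputs must contain a chain of small deficit. The first lemma does not need positivity. It combines the classical trace inequalities of Klein and Rotfel'd, whose short proofs are included.

**Lemma 1.** *Let $Y=MYM^\top+\sum_{l=1}^mb_lb_l^\top$, with $Y\succeq\lambda I$, $\lambda>0$ and $|b_l|^2\le\beta$. Then*

$$n-\|M\|_F^2\le m\big(1+\ln\max\{1,\beta/\lambda\}\big).$$

**Proof.** By scaling, assume $\lambda=1$. Let $f(x)=x$ on $[0,1]$ and $f(x)=1+\ln x$ for $x\ge1$. This function is increasing, concave and differentiable, and $f'(Y)=Y^{-1}$.

The matrix $X=Y^{1/2}M^\top MY^{1/2}$ has the same eigenvalues as $MYM^\top$. Let $(x_i,\xi_i)$ and $(y_j,\eta_j)$ be orthonormal eigenpairs of $X$ and $Y$. Summing $f(x_i)\le f(y_j)+f'(y_j)(x_i-y_j)$ with the weights $(\xi_i^\top\eta_j)^2$ gives

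$$\operatorname{Tr}f(Y)-\operatorname{Tr}f(MYM^\top)\ge\operatorname{Tr}\big(Y^{-1}(Y-X)\big)=n-\|M\|_F^2 .$$

When $bb^\top$ is added to a positive semidefinite matrix, interlacing shows that the eigenvalues move across non-overlapping subintervals of $[0,\infty)$ of total length $|b|^2$. Since $f'$ is non-increasing, $\operatorname{Tr}f$ grows by at most $f(|b|^2)$. Applying this $m$ times bounds the left hand side by $mf(\beta)$. ∎

For the rest of this subsection we assume:

**(H)** $A\ge0$ is stable, $\gamma(A)\le\Gamma$, the $m$ columns of $B$ have norm at most one, $\mathcal E(A,B)\le E$, and (2) holds.

Let $v=R\mathbf 1$ and $q=R^\top\mathbf 1$, so that $1\le v_i\le\Gamma$ and $1\le q_i\le n\Gamma$. We use the standard diagonal scaling of positive systems, a version of which appears in [5]:

$$D=\operatorname{diag}\big(\sqrt{q_i/v_i}\big),\qquad H=DAD^{-1},\qquad h_i=\sqrt{q_iv_i}.$$

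From $Av\le v$ and $A^\top q\le q$ we obtain

$$Hh\le h,\qquad H^\top h\le h. \tag{5}$$

Rational transformations are a familiar tool for bounding solutions of Lyapunov equations [3,17]. Here they serve to examine the network at different time scales. For $0\le a<1$ define

$$G(a)=(I-aH)^{-1},\qquad M_a=G(a)(H-aI).$$

**Lemma 2.** *Under (H), $n-\|M_a\|_F^2\le3m\ln E$ for every $a\in[0,1)$.*

**Proof.** The matrix $Y=DWD$ satisfies $Y\succeq I/(\Gamma E)$ and $Y-HYH^\top=DBB^\top D$. Expanding the products shows that

$$(I-aH)Y(I-aH)^\top-(H-aI)Y(H-aI)^\top=(1-a^2)(Y-HYH^\top).$$

Hence $Y=M_aYM_a^\top+B_aB_a^\top$, with $B_a=\sqrt{1-a^2}\,D(I-aA)^{-1}B$.

We have $\|D\|^2\le n\Gamma$ and $\|(I-aA)^{-1}\|^2\le\|R\|^2\le n\Gamma^2$. The columns of $B_a$ therefore have squared norm at most $n^2\Gamma^3$. Lemma 1 gives the bound $m\ln(en^2\Gamma^4E)$, and $en^2\Gamma^4\le E^2$ by (2). ∎

The next lemma limits the number of strong feedback loops, whatever their lengths.

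**Lemma 3.** *Under (H), every family $\mathcal Z$ of node-disjoint directed cycles satisfies*

$$\sum_{Z\in\mathcal Z}w(Z)\le4+6Km\ln E,\qquad K=\lceil\log_2(n\Gamma)\rceil .$$

**Proof.** For $0<a<1$ we have $M_a=\big((1-a^2)G(a)-I\big)/a$. With $g_j(a)=G_{jj}(a)$, it follows that

$$n-\|M_a\|_F^2=\frac{1-a^2}{a^2}\sum_j\Big(2g_j(a)-1-(1-a^2)\sum_iG_{ij}(a)^2\Big). \tag{6}$$

*Step 1: bounding a column of $G$.* Fix $j$, and let $H'$ be $H$ with row $j$ set to zero. Splitting each walk at its last visit to $j$ gives

$$G_{ij}(a)=\psi_i(a)g_j(a),\qquad \psi(a)=(I-aH')^{-1}e_j .$$

The power series $\psi_i$ has non-negative coefficients, so $\psi_i(a)^2\le\psi_i(1)\psi_i(a^2)$ by Cauchy–Schwarz.

By (5), $(I-H')h\ge h_je_j$, hence $\psi_i(1)\le h_i/h_j$. Also by (5), $\sum_ih_iG_{ij}(a^2)\le h_j/(1-a^2)$. Therefore

$$\sum_i\psi_i(a)^2\le\frac1{h_j}\sum_ih_i\psi_i(a^2)\le\frac1{(1-a^2)g_j(a^2)} .$$

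Write $g=g_j(a)$ and $\tilde g=g_j(a^2)$. The $j$-th term of the sum in (6) is then at least

$$\delta=2g-1-g^2/\tilde g .$$

*Step 2: two lower bounds on $\delta$.* We have $g_j=1/(1-\varphi)$, where $\varphi$ is the generating function of the weights of first returns to $j$. Its coefficients are non-negative and $\varphi(1)<1$. By Cauchy–Schwarz,

$$\delta=g^2\big(\varphi(a^2)-\varphi(a)^2\big)\ge0 .$$

This implies $g\le2\tilde g$. Since also $g\ge\tilde g$,

$$\delta-(2\tilde g-g-1)=(g-\tilde g)(2\tilde g-g)/\tilde g\ge0 .$$

*Step 3: summing over time scales.* Put $a=e^{-s}$ and $y_j(s)=s\big(g_j(e^{-s})-1\big)\ge0$. Then $s(2\tilde g-g-1)=y_j(2s)-y_j(s)$ and $(1-a^2)/a^2\ge2s$. Equation (6) and Lemma 2 give

$$2\sum_j\big[y_j(2s)-y_j(s)\big]_+\le3m\ln E .$$

Since $g_j\le R_{jj}\le\Gamma$, we have $\sum_jy_j(2^{-K})\le1$. Summing over $s=2^{-1},\dots,2^{-K}$ yields

$$\sum_j\max_{0\le k\le K}y_j(2^{-k})\le1+\tfrac32Km\ln E. \tag{7}$$

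Let $Z\in\mathcal Z$ have length $\ell$. Its weight is the same in $H$ as in $A$. As $\ell\le n$, some $s=2^{-k}$ with $0\le k\le K$ satisfies $1/2<s\ell\le1$. Every node $j$ of $Z$ has $g_j(e^{-s})-1\ge w(Z)e^{-s\ell}$. The nodes of $Z$ thus contribute at least $s\ell e^{-s\ell}w(Z)\ge w(Z)/4$ to (7). The cycles are disjoint, so the lemma follows. ∎

**Proposition 2.** *Under (H), and with $v=R\mathbf 1$, there is a chain of deficit at most $25m\log_2(n\Gamma)\ln E$. It can be computed in polynomial time from $A$ alone.*

**Proof.** Let $p_j=\max_iP_{ij}$. We have $H_{ij}^2=P_{ij}\,q_iA_{ij}/q_j$ and $\sum_iq_iA_{ij}\le q_j$. Hence $\sum_iH_{ij}^2\le p_j$, and Lemma 2 with $a=0$ gives

$$\sum_j(1-p_j)\le3m\ln E .$$

For each $j$ with $p_j>1/2$, select one outgoing edge of share $p_j$. No two selected edges enter the same node, because the rows of $P$ sum to at most one. The selected edges therefore form node-disjoint paths and cycles, and

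$$n-\sum_{\text{selected}}P_{ij}\le2\sum_j(1-p_j)\le6m\ln E. \tag{8}$$

The weight of a cycle $Z$ equals the product of its shares, so

$$1\le w(Z)+\sum_{(j,i)\in Z}(1-P_{ij}).$$

By Lemma 3 and (8), there are at most $4+(6K+6)m\ln E$ selected cycles.

Delete one edge from each cycle and concatenate the resulting paths, isolated nodes included. The chain obtained has deficit at most $4+(6K+12)m\ln E$. The stated bound follows from $\ln E\ge4$, $K\le1+\log_2(n\Gamma)$ and $\log_2(n\Gamma)\ge1$. ∎

### 3.3 The optimal number of inputs

**Theorem 1.** *Consider the design set (1), with $A^-$ stable, $\Gamma\ge\gamma(A^-)$ and $E\ge16n^2\Gamma^2$. Then*

$$\frac{\tau}{25\log_2(n\Gamma)\ln E}\le m^*\le4\tau .$$

*The upper bound is met by a network that differs from $A^-$ only on the edges of one chain. The lower bound also holds for arbitrary input matrices with columns of norm at most one.*

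**Proof.** *Upper bound:* Take a chain and a vector $v$ that attain $\tau$. On each chain edge $(j,i)$ set

$$\bar A_{ij}=(1-c_i)\,v_i/v_j, \tag{9}$$

and let $\bar A$ equal $A^-$ elsewhere.

Both terms in (3) are at most $1-A^-_{ij}v_j/v_i$, so $\bar A\ge A^-$. The second term ensures $\bar A\le A^+$. The first term, together with admissibility at the first node, ensures $\bar Av+\mathbf 1\le v$. Hence $\bar A$ is stable and $\gamma(\bar A)\le\Gamma$. The chain has deficit $\tau$ in $\bar A$, and Proposition 1 applies.

*Lower bound:* Let $\bar A$ and $B$ meet the budgets with $m$ inputs. The vector $v=(I-\bar A)^{-1}\mathbf 1$ is admissible. For any $i\ne j$,

$$1-\bar A_{ij}\frac{v_j}{v_i}=\frac{1+\sum_{k\ne j}\bar A_{ik}v_k}{v_i},$$

and by (1) this is at least each of the two terms in (3). The cost of a chain is therefore at most its deficit in $\bar A$. Proposition 2 completes the proof. ∎

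**Remark 1.** Neither bound can be improved by more than a constant factor in general. For $A^-=A^+=0$ we have $m^*=\tau=n$.

For the lower bound, let $A^-=A^+$ consist of a hub with edges of weight one to $N=n-1$ leaves. Give leaf $j$ a self-loop of weight $\lambda_j=\tanh(j/\sqrt N)$. A chain contains at most one edge of this network, so $\tau\ge n-1$. The gain is $\Gamma=1+e^{2\sqrt N}$.

With the hub as the only input node, $W=1\oplus C$, where $C_{jk}=1/(1-\lambda_j\lambda_k)$. Cauchy's determinant formula and $\int_0^\infty\ln\coth x\,dx=\pi^2/8$ give

$$(C^{-1})_{jj}=(1-\lambda_j^2)\prod_{k\ne j}\coth^2\frac{|j-k|}{\sqrt N}\le e^{\pi^2\sqrt N/2}.$$

Thus $m^*=1$ for $E=16n^2\Gamma^3$, while $\log_2(n\Gamma)\ln E=O(n)$.

### 3.4 Interpretations

(i) *What requires inputs.* The first term in (3) is the fraction of the flow into a node that cannot be moved onto the chain. The second is the attenuation that cannot be compensated on the chain edge. Up to the logarithms, one input is needed for each unit of accumulated cost.

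(ii) *Edge budgets.* Allowing at most $k$ modified edges, or a bounded total added weight, gives a union of sets of the form (1). Theorem 1 then holds with $\tau$ minimized over the union.

(iii) *Structural controllability.* Suppose the non-negative weights on a given directed graph can be chosen freely. Let $\nu$ be the least number of node-disjoint paths covering that graph. Each chain edge outside the graph costs one, and the choice $v=\Gamma\mathbf 1$ makes every other chain edge cost $1/\Gamma$. Hence $\nu\le\tau\le\nu+n/\Gamma$. In the matching formula of [12], cycles need no inputs of their own. With positive weights and polynomial budgets, the relevant quantity is instead the number of paths in a cover that uses no cycles.

## 4 Edge modifications in networks with Laplacian dynamics

Let $A=I-L$ be a row stochastic matrix, where the Laplacian $L$ may be directed. Such a network is not stable, so we use a finite horizon $T$ in place of the gain bound.

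Given $b\ge0$, the designer may choose any row stochastic $\bar A$ with $\sum_{i,j}[\bar A_{ij}-A_{ij}]_+\le b$. Let $m_b^*$ be the least $|\mathcal K|$ for which such a matrix has $\mathcal E_T(\bar A,B_{\mathcal K})\le E$. Let $\chi(A)$ be the largest value of $\sum_{(j,i)\in\mathcal C}A_{ij}$ over all chains.

**Theorem 2.** *Let $T\ge n$, $E\ge16n^2$ and $\tau_b=\max\{1,\ n-\chi(A)-b\}$. Then*

$$\frac{\tau_b}{100\log_2T\,\ln(TE)}\le m_b^*\le4\tau_b .$$

**Proof.** Take a chain attaining $\chi(A)$. Within each row, move weight from the other entries to the chain entry, until the budget is spent or all chain entries equal one. With $v=\mathbf 1$ the deficit is then $\tau_b$. Proposition 1 with $\Gamma=1$ gives the upper bound.

Conversely, let $\bar A$ and $B$ meet the budgets, and put $A'=(1-1/T)\bar A$. Then $(I-A')^{-1}\mathbf 1=T\mathbf 1$, so $\gamma(A')=T$ and the shares of $A'$ are its entries. The Gramian of $(A',B)$ dominates $(1-1/T)^{2(T-1)}W_T\succeq e^{-2}W_T$, where $W_T$ is that of $(\bar A,B)$. Thus (H) holds with gain budget $T$ and energy budget $(TE)^2$. By Proposition 2,

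$$\tau_b\le n-\chi(\bar A)\le n-\chi(A')\le50m\log_2(nT)\ln(TE).$$

Since $n\le T$, the result follows. ∎

In this sense one unit of redirected weight replaces one input. The modification has to be directed, since a symmetric stochastic matrix has $\chi\le n/2$.

## 5 Applications

In this section edge additions are unrestricted: $A^-=A$ and $A^+=\infty$. Only the first term of (3) is then active. By admissibility, the cost of every node $i$, including the first, is at least $1/v_i$ plus the shares of its incoming edges that are off the chain.

### 5.1 Edge additions in undirected networks

**Proposition 3.** *Let $A\ge0$ be symmetric, with row sums $d_i\le1-1/\Gamma$ and $A_{ij}\le d_i/3$ for $j\ne i$. Let $\omega=\sum_{i,j}A_{ij}$. Then*

$$\frac\omega3+\frac n\Gamma\le\tau\le1+\omega+\frac n\Gamma .$$

**Proof.** The vector $v=\Gamma\mathbf 1$ is admissible, and gives the upper bound for any chain.

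For the lower bound, fix a chain and an admissible $v$. Two distinct nodes $i,j$ that are not consecutive on the chain contribute $A_{ij}(v_j/v_i+v_i/v_j)\ge2A_{ij}$ to the cost. A self-loop contributes its weight. Each node $i$ has at most two neighbors on the chain, and they account for at most $2d_i/3$. These contributions therefore sum to at least $\omega/3$. The terms $1/v_i$ add at least $n/\Gamma$. ∎

For these networks an arbitrary directed chain, with weights (9) and $v=\Gamma\mathbf 1$, is optimal up to the logarithmic factors of Theorem 1.

### 5.2 Control energy and network fragility

When the original network has a regular core, Lemma 1 gives a direct tradeoff between energy and gain.

**Theorem 3.** *Let $A\ge0$ and $\alpha>0$. Suppose that $A_{ij}\ge\alpha F_{ij}$ on a set $\mathcal S$ of $N$ nodes, where $F$ is doubly stochastic on $\mathcal S$ with entries at most $1/2$. Then, for every stable $\bar A\ge A$ and every $B$ with $m<\alpha^2N/4$ columns of norm at most one,*

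$$\gamma(\bar A)^2\,\mathcal E(\bar A,B)\ge\exp\Big(\frac{\alpha^2N}{4m}-1\Big).$$

**Proof.** We may assume that the energy is finite. Let $P$ be the share matrix of $\bar A$ for $v=(I-\bar A)^{-1}\mathbf 1$, and let $\varepsilon_i=1-\max_jP_{ij}$. Extend $F$ by zeros. Since $F$ is doubly stochastic on $\mathcal S$, the terms $\ln v_i$ cancel in the following sum:

$$\sum_{F_{ij}>0}F_{ij}\ln\frac{P_{ij}}{F_{ij}}=\sum_{F_{ij}>0}F_{ij}\ln\frac{\bar A_{ij}}{F_{ij}}\ge N\ln\alpha .$$

Fix $i\in\mathcal S$, and let $\theta\le1/2$ be the entry of $F$ at the position of a largest share in row $i$. The other shares in that row sum to at most $\varepsilon_i\le1$. By concavity of the logarithm, row $i$ contributes at most

$$\theta\ln\frac1\theta+(1-\theta)\ln\frac{\varepsilon_i}{1-\theta}\le\ln2+\tfrac12\ln\varepsilon_i .$$

The geometric mean of the $\varepsilon_i$ over $\mathcal S$ is thus at least $\alpha^2/4$. Consequently

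$$n-\|P\|_F^2\ge\sum_i\varepsilon_i\ge\alpha^2N/4 .$$

Let $V=\operatorname{diag}(v)$ and let $W$ be the Gramian of $(\bar A,B)$. Apply Lemma 1 with $M=P$, $Y=V^{-1}WV^{-1}$, $\beta=1$ and $\lambda^{-1}=\gamma(\bar A)^2\mathcal E(\bar A,B)$. ∎

The hypothesis holds if $A$ contains a subgraph on $N$ nodes with all in- and out-degrees equal to $d\ge2$ and weights at least $\alpha/d$. For fixed $\alpha$ and $N$ proportional to $n$, polynomial energy and polynomial gain then require $\Omega(n/\ln n)$ inputs. This applies to every method of adding edges, including the greedy method of [11], even if it increases the trace of the Gramian substantially.

### 5.3 Edge additions versus input placement

For a fixed positive network with $\gamma(A)\le\Gamma$ and a budget satisfying (2), Propositions 1 and 2 form a polynomial time algorithm for input placement. It meets the energy budget with at most $100\log_2(n\Gamma)\ln E$ times the optimal number of nodes. Unless P = NP, there is no counterpart for edge additions.

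**Theorem 4.** *Given a stable $A\ge0$ with rational entries, it is NP-hard to distinguish between the following cases.*

1. *Some stable $\bar A\ge A$ has gain at most $16n^2$, and energy at most $2^{12}n^6$ from a single input node.*
2. *For every stable $\bar A\ge A$ and every set of at most $n^{1/100}$ input nodes, the gain or the energy exceeds $\exp(n^{1/100})$.*

**Proof.** Consider systems of Boolean constraints of the forms $x\wedge y\Rightarrow z$ and $z\Rightarrow x\vee y$, whose arguments are variables or constants. Their satisfiability is NP-hard by reduction from 3-SAT. Negation is expressed by $x\wedge\bar x\Rightarrow0$ and $1\Rightarrow x\vee\bar x$. A clause $x\vee y\vee z$ is expressed by $w\Rightarrow x\vee y$ and $1\Rightarrow w\vee z$, with $w$ a new variable.

*Construction:* We build a graph whose edges have lengths $\ell\in\{0,1,2\}$. To *tie* a node $b$ to a node $a$ with offset $c\in\{0,1\}$, add three two-edge paths from $a$ to $b$ with lengths $(1,1-c)$, and three from $b$ to $a$ with lengths $(1+c,1)$. All six middle nodes are new.

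Start with a reference node $o$.

- For each variable $x$, add nodes $x^0,x^1$, an edge $(x^0,x^1)$ of length $0$ and an edge $(x^1,x^0)$ of length $1$. Tie $x^0$ to $o$ with offset $0$.
- For each constraint, add new nodes $x',y',z'$ for its arguments. The node of a variable $x$ is tied to $x^1$ with offset $0$. The node of a constant $c$ is tied to $o$ with offset $c$.
- For $x\wedge y\Rightarrow z$ add the edges $(x',z')$ and $(y',z')$. For $z\Rightarrow x\vee y$ add $(z',x')$ and $(z',y')$. These edges have length $1$.

Add isolated nodes so that the graph has $s$ nodes and at most $s$ edges, with $s$ above a sufficiently large absolute constant. The network $A$ consists of $s^{23}$ disjoint copies, so $n=s^{24}$. An edge of length $\ell$ gets the weight $\frac14(2n)^{-\ell}$.

Write a positive vector as $v_i=8n(2n)^{p_i}$. The edge $(j,i)$ then has share $\frac14(2n)^{-\sigma}$, where $\sigma=\ell+p_i-p_j$ will be called its *slack*.

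Given any Boolean assignment, put $p=0$ at $o$, at the nodes $x^0$ and at isolated nodes. Give each $x^1$ and each argument node its Boolean value, and give the middle nodes of a tie the value $p_a$. All slacks are non-negative integers, and the edges of ties have slack $1$. Edges of positive slack have total share at most $1/8$, and $\sum_i1/v_i\le1/8$. Each node has at most two incoming edges of slack $0$, each with share $1/4$. Hence $Av+\mathbf 1\le v\le16n^2\mathbf 1$, and $A$ is stable.

*Satisfiable systems:* For a satisfying assignment, each variable and each constraint has at most one edge of slack $0$ in each copy. These edges are node-disjoint, so some chain contains them all. Its cost is at most $5/4$. The design (9) and Proposition 1, with $\Gamma=16n^2$, give case 1.

*Unsatisfiable systems:* Take any $\Gamma$, any admissible $v$ and any chain, and put $\eta=1/12$. Shares are at most one and $(2n)^\eta\ge4$, so all slacks are at least $-\eta$. Suppose that in some copy every edge off the chain has slack at least $1-\eta$.

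A chain has at most one edge leaving a node and one entering it. In each direction of a tie, one of the three paths is therefore entirely off the chain. Adding the slacks along these paths gives $|p_b-p_a-c|\le2\eta$.

The two edges of a variable have slacks summing to $1$, and one of them is off the chain. Thus $p_{x^1}-p_{x^0}$ is within $\eta$ of $0$ or $1$. This defines a Boolean assignment, and at every argument node $p-p_o$ is within $5\eta$ of the assigned value.

Some constraint is violated. Its two edges have slack at most $10\eta<1-\eta$, so both lie on the chain. This is impossible, since they enter the same node or leave the same node.

Every copy therefore contains an edge off the chain with share at least $\frac14(2n)^{-11/12}$. It follows that

$$\tau\ge\frac{n^{1/12}}{8s}=\frac{n^{1/24}}8 .$$

If case 2 failed, Theorem 1 with $\Gamma=\exp(n^{1/100})$ and $E=16n^2\Gamma^2$ would give $\tau=O(n^{3/100})$. This is a contradiction for large $s$. ∎

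## 6 Conclusions

For positive networks with a gain budget $\Gamma$ and a worst case energy budget of at least $16n^2\Gamma^2$, the best that edge modifications can achieve is given, up to two logarithmic factors, by the cost of a single chain. Flow that cannot be moved onto that chain must be compensated by inputs. As a result, networks with a strong regular core cannot be made easy to control by adding edges without becoming exponentially fragile.

Our lower bound applies to smaller energy budgets as well, with $E$ replaced by $16n^2\Gamma^2$, but we have no matching construction in that range. Networks with signed weights are also not covered, since both the bound on cycles and the extraction of a chain rely on positivity.
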